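# Network-Independent Accuracy and Convergence Time of Self-Appraisals in Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the continuous-time self-appraisal model of Chen, Liu, Belabbas, Xu and Başar, and ask how far an agent's self-appraisal can be, at a finite time, from her influence in the linear DeGroot process on the same network. If no weight and no initial self-appraisal exceeds $1/2$, we show that the ratio of the two stays between $1/4$ and $e^2$, for every agent, time and network. For arbitrary weights, the extreme ratios tend to exactly $(1-e^{-2})/2$ and $(e^2-1)/2$ as the largest self-appraisal along the trajectory tends to zero. If the weights and the initial self-appraisals are at most $\epsilon\le1/2$, the relative error is $O(\epsilon)$, uniformly in time. We deduce that on every rooted digraph with weights at most $1/2$, the worst-case convergence time from self-appraisals at most $1/2$ equals the DeGroot consensus time up to absolute constants.

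## I. Introduction

When a group discusses an issue, its members acquire influence over one another and form estimates of their own importance. The standard description of influence is the DeGroot model [1], or its continuous-time version [2], in which agents average the opinions of their neighbors. This paper concerns how closely self-appraisals follow influence before either has settled.

The evolution of self-appraisals over a sequence of issues is described by the DeGroot-Friedkin model [3]. Variants with more frequent updates are studied in [4], [5], and switching networks in [6], [7]. Chen *et al.* [8] proposed a distributed model in continuous time. They proved that if the digraph is rooted and no agent gives more than half of her weight to one neighbor, then every trajectory that does not start at a vertex of the simplex converges to the same exponentially stable equilibrium. Xia *et al.* [9] obtained an explicit rate for doubly stochastic, possibly switching, weights. The rate they guarantee is at least exponentially small in the number of agents.

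Two computations in [8] suggest a question that, to our knowledge, has not been asked. The formula there for the first non-vanishing derivative along a supporting path shows that self-appraisal and influence agree within a factor of two as $t\to0$, if the initial self-appraisals are at most $1/2$. The equilibrium equation gives the same factor for root agents as $t\to\infty$. *Is there a bound, independent of the network, that holds at all times in between?* A perturbation estimate does not give one. Self-confidence slows down every exchange, and the delays accumulate along arbitrarily long paths.

We show that such a bound exists, and we find its sharp form when all self-appraisals are small. We then use it to determine, up to absolute constants, the convergence time of the model on every network admitted in [8]. Neither double stochasticity nor reversibility is needed, and the constants do not involve the number of agents or the smallest weight.

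Several ideas come from earlier work. On a directed path, the model is a discrete Burgers equation, and our exponential barriers and extremal examples come from the transformation of Hopf [10] and Cole [11]. Comparing two distributions on all subsets through one convex or concave curve goes back to Lovász and Simonovits [12]. Entrywise comparisons of *stationary* distributions under relative changes of the rates are due to O'Cinneide [13]. Contraction in the one-norm through a stochastic Jacobian was applied to DeGroot-Friedkin type maps in [14]. The new point is that the Cole-Hopf identity survives as an inequality on every digraph.

Section II states the main theorem, Sections III-V prove it, and Section VI concludes. The extremal networks are analyzed in the Appendix.

## II. The Self-Appraisal Model and Main Result

### A. Background and notations

A **network** on $V=\{1,\dots,n\}$ is a family of weights $c_{ij}\ge0$ with $c_{ii}=0$ and $\sum_jc_{ij}=1$. Its digraph has an edge $i\to j$ when $c_{ij}>0$, and is **rooted** if some vertex can be reached from all the others. Let $C:=(c_{ij})-I$.

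We write $\operatorname{Sp}[V]$ for the unit simplex, $e_1,\dots,e_n$ for its vertices, and
$$\Omega:=\{x\in\operatorname{Sp}[V]\mid x_i\le1/2,\ \forall i\in V\}.$$
For $y\in\mathbb R^n$ and $S\subseteq V$, let $y_S:=\sum_{i\in S}y_i$. Inequalities between vectors are entrywise. Throughout, $g(u):=u(1-u)$.

The **overlap** of $y,y'\in\operatorname{Sp}[V]$ is
$$\sum_i\min\{y_i,y'_i\}=1-\tfrac12\|y-y'\|_1.$$
We use the following standard fact [15]. If any two columns of a column-stochastic matrix $W$ have overlap at least $\kappa\ge0$, then
$$\|W\zeta\|_1\le(1-\kappa)\|\zeta\|_1\quad\text{whenever }\zeta_V=0.\tag{1}$$

### B. The self-appraisal model and DeGroot influence

The self-appraisal model of [8] is
$$\dot x_i=-g(x_i)+\sum_jc_{ji}\,g(x_j),\qquad x(0)\in\operatorname{Sp}[V].\tag{2}$$
The simplex is positive invariant, since $x_V$ is conserved and $\dot x_i\ge0$ on the face $x_i=0$.

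In the DeGroot process $\dot z=Cz$, take the group opinion to be $\langle x(0),z(t)\rangle$, so that each agent counts according to her initial standing. This equals $\langle p(t),z(0)\rangle$, where
$$\dot p=C^\top p,\qquad p(0)=x(0).\tag{3}$$
Thus $p_i(t)$ is the share of agent $i$'s initial opinion in the group opinion at time $t$. We call it her **influence**. The term always refers to this linear process, in which opinions are not slowed down by self-appraisals.

Let
$$\delta(t):=\max_{k,l}\tfrac12\big\|e^{tC^\top}(e_k-e_l)\big\|_1,\qquad\tau:=\inf\{t\mid\delta(t)\le1/2\}.$$
The **consensus time** $\tau$ is the time that the DeGroot process needs to halve $\max_iz_i-\min_iz_i$ from every initial condition. It is also a mixing time of the Markov chain generated by $C$, and it is finite for a rooted digraph. By (1), $\delta$ is nonincreasing and submultiplicative. Since $\|C^\top\|_1=2$, we have $\delta(t)\ge e^{-2t}$, and hence $\tau>1/3$.

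### C. The main result

The following is the standing hypothesis of [8]. We impose it only where stated.

**Assumption 1.** The digraph is rooted, and $c_{ij}\le1/2$ for all $i,j$.

Under Assumption 1, system (2) has a unique non-vertex equilibrium $x^*$. It lies in $\Omega$ and attracts every non-vertex initial condition [8, Theorem 1].

For $\theta\in[0,1)$, define
$$K_-(\theta):=\frac{(1-\theta)(e^2-1+2\theta)}{2e^2},\qquad K_+(\theta):=\frac{e^2-1+2\theta}{2(1-\theta)}.$$

**Theorem 1.** *The solutions of (2) and (3) have the following properties.*

1. *On any network, if no self-appraisal exceeds $\theta<1$ during $[0,t]$, then*
$$K_-(\theta)\,p(t)\le x(t)\le K_+(\theta)\,p(t).$$
*In particular, if all weights are at most $1/2$ and $x(0)\in\Omega$, then*
$$\tfrac14\,p(t)\le x(t)\le e^2p(t),\qquad\forall t\ge0.\tag{4}$$

2. *If all weights and all initial self-appraisals are at most $\epsilon\le1/2$, then*
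$$|x_i(t)-p_i(t)|\le64\,\epsilon\,x_i(t),\qquad\forall i\in V,\ \forall t\ge0.$$

3. *For no $\theta>0$ can $K_+(\theta)$ in part 1 be replaced by a number below $K_+(0)=(e^2-1)/2$, or $K_-(\theta)$ by a number above $K_-(0)=(1-e^{-2})/2$. The order $\epsilon$ in part 2 cannot be improved.*

4. *There is an absolute constant $\gamma>0$ such that, under Assumption 1, every non-vertex initial condition satisfies*
$$\|x(t)-x^*\|_1\le5e^{-\gamma(t-t_0)/\tau},\qquad\forall t\ge t_0:=2\ln\frac1{1-\max_ix_i(0)}.$$
*Conversely, under Assumption 1, for every $t<\tau/28$ there is an $x(0)\in\Omega$ with $\|x(t)-x^*\|_1>1/4$.*

**Remark 1.** When all self-appraisals are small, each term of (2) is nearly equal to the corresponding term of (3). By part 3, the two solutions can still differ by a factor close to $3.19$. By part 2, this discrepancy disappears when the weights are small as well.

**Remark 2.** Under Assumption 1 and the hypotheses of part 2, the distances $\|x(t)-x^*\|_1$ and $\|p(t)-p(\infty)\|_1$ differ by at most $128\epsilon$ for all $t$. For small weights, the whole convergence profile of (2) is therefore close to that of the Markov chain.

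Section III collects the basic tools. Section IV compares self-appraisals with influence. Section V makes a similar comparison for the variational equation, and completes the proof.

## III. Basic Properties

For $\phi,J\in\mathbb R^n$, we have
$$\langle\phi,C^\top J\rangle=\sum_{i,j}c_{ij}J_i(\phi_j-\phi_i).\tag{5}$$
Taking $\phi$ to be the indicator of a set $S$ gives a sign rule:
$$J_i\ge0\ \text{ for }i\in S\quad\text{and}\quad J_i\le0\ \text{ for }i\notin S\quad\Longrightarrow\quad(C^\top J)_S\le0.\tag{6}$$
We combine these with an elementary maximum principle.

**Lemma 1.** *Let $A$ be compact, and let $H:[t_1,t_2]\times A\to\mathbb R$ be continuous with $H(t_1,\cdot)\le0$. Suppose that $\partial_tH(t,a)$ exists and is nonpositive whenever $a$ maximizes $H(t,\cdot)$ and $H(t,a)>0$. Then $H\le0$.*

*Proof.* Otherwise, for small $\eta>0$, the function $H(t,a)-\eta(t-t_1)$ has a positive maximum. At a maximizer we have $t>t_1$, and hence $\partial_tH\ge\eta$. This contradicts the hypothesis. ∎

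The next estimate is a simplified form of the one behind [8, Proposition 3].

**Lemma 2.** *If all weights are at most $\epsilon$, then*
$$\dot x_i\le(1-x_i)(\epsilon-x_i).\tag{7}$$
*In particular, $x_i(0)\le\epsilon$ implies $x_i(t)\le\epsilon$ for all $t\ge0$.*

*Proof.* The sum in (2) is at most $\epsilon\sum_{j\ne i}x_j=\epsilon(1-x_i)$. ∎

## IV. Self-Appraisals Track Influence

### A. Arbitrary weights

Instead of following one agent, we compare $x$ and $p$ on all sets of agents at once. Fix $\theta\in(0,1)$, and define
$$\psi(s):=\begin{cases}\dfrac s{1-s},&0\le s\le\theta,\\[2mm]\dfrac\theta{1-\theta}+\dfrac{e^{2(s-\theta)/(1-\theta)}-1}{2(1-\theta)},&\theta\le s\le1.\end{cases}$$
This function is increasing, convex and continuously differentiable, with
$$\psi(0)=0,\quad\psi'(0)=1,\quad\psi(1)=K_+(\theta),\quad\psi(1)/\psi'(1)=K_-(\theta).\tag{8}$$

**Lemma 3.** *If $0\le u\le\min\{s,\theta\}$ and $s\le1$, then $\psi(s)-\psi(s-u)\le\psi'(s)g(u)$.*

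*Proof.* The derivative of $\ln\psi'(s)$ is $2/(1-\min\{s,\theta\})$, which is nondecreasing. Therefore
$$\frac{\psi(s)-\psi(s-u)}{\psi'(s)}=\int_0^u\frac{\psi'(s-v)}{\psi'(s)}\,dv$$
is nonincreasing in $s\in[u,1]$. At $s=u$ it equals $\psi(u)/\psi'(u)=g(u)$. ∎

**Proposition 1.** *On any network, if no self-appraisal exceeds $\theta$ during $[0,T]$, then*
$$\psi(x_S(t))\le K_+(\theta)\,p_S(t),\qquad\forall S\subseteq V,\ \forall t\in[0,T].$$

*Proof.* Write $K:=K_+(\theta)$ and $H(t,S):=\psi(x_S)-Kp_S$. Convexity gives $\psi(s)\le Ks$, so $H(0,\cdot)\le0$.

Let $S$ maximize $H(t,\cdot)$, and set $s:=x_S$. Then $\partial_tH=(C^\top J)_S$, where
$$J_i:=\psi'(s)g(x_i)-Kp_i.$$
If $i\in S$, removing $i$ does not increase $H$. By Lemma 3,
$$Kp_i\le\psi(s)-\psi(s-x_i)\le\psi'(s)g(x_i).$$
If $i\notin S$, adding $i$ does not increase $H$. By convexity,
$$Kp_i\ge\psi(s+x_i)-\psi(s)\ge\psi'(s)x_i\ge\psi'(s)g(x_i).$$
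Thus (6) gives $\partial_tH\le0$, and Lemma 1 applies. ∎

**Corollary 1.** *Part 1 of Theorem 1 holds.*

*Proof.* The choice $S=\{i\}$ gives $x_i\le\psi(x_i)\le K_+(\theta)p_i$. The choice $S=V-\{i\}$ gives
$$\psi(1)p_i\le\psi(1)-\psi(1-x_i)\le\psi'(1)x_i,$$
which is the lower bound, by (8). For (4), apply Lemma 2 and take $\theta=1/2$. ∎

For $\theta=1/2$, we have $\psi(s)=e^{4s-2}$ on $[1/2,1]$. Hence, along any trajectory in $\Omega$,
$$x_S(t)\ge2/3\quad\Longrightarrow\quad p_S(t)\ge e^{-4/3}>1/4.\tag{9}$$

### B. Small weights

The preceding proof treats each edge separately, so it gains nothing from small weights. We now use the fact that, with small weights, a large inflow to one agent must come from a group of much larger total self-appraisal. For this we allow fractional membership in $S$, and use the second-order optimality condition.

**Proposition 2.** *If all weights and all initial self-appraisals are at most $\epsilon\le3/64$, then*
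$$|x_S(t)-p_S(t)|\le64\,\epsilon\,g(x_S(t)),\qquad\forall S\subseteq V,\ \forall t\ge0.$$

*Proof.* By Lemma 2, $x_i\le\epsilon$ at all times. Let $R:=64\epsilon\le3$. For $\phi\in[0,1]^n$, define
$$H(t,\phi):=\langle\phi,x-p\rangle+12\sum_ix_i^2g(\phi_i)-R\,g(\langle\phi,x\rangle).$$
It suffices to prove $H\le0$, since we may then take $\phi$ to be the indicator of $S$ and of $V-S$. Jensen's inequality gives $\sum_ix_i^2g(\phi_i)\le\epsilon\,g(\langle\phi,x\rangle)$, so $H(0,\cdot)\le0$.

Let $\phi$ maximize $H(t,\cdot)$, and set
$$\lambda:=1-R(1-2\langle\phi,x\rangle),\qquad\nu_i:=\lambda x_i-p_i+12x_i^2(1-2\phi_i).$$
Note that $|\lambda|\le4$. Since $H$ is quadratic in $\phi$, maximality means that
$$\sum_i\nu_i\eta_i-12\sum_ix_i^2\eta_i^2+R\langle\eta,x\rangle^2\le0\quad\text{whenever }\phi+\eta\in[0,1]^n.\tag{10}$$
In particular, $\nu_i>0$ forces $\phi_i=1$, and $\nu_i<0$ forces $\phi_i=0$.

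*Step 1: the inflow to an agent.* Fix $j$, and let $m_j:=\sum_ic_{ij}x_i$. The vectors
$$\eta_i^+:=\frac{c_{ij}}\epsilon(1-\phi_i),\qquad\eta_i^-:=-\frac{c_{ij}}\epsilon\phi_i$$
are admissible in (10). They satisfy $|\eta_i^+|+|\eta_i^-|=c_{ij}/\epsilon\le1$ and $\langle\eta^+-\eta^-,x\rangle=m_j/\epsilon$. Adding the two instances of (10), we obtain
$$\frac R2\Big(\frac{m_j}\epsilon\Big)^2\le R\langle\eta^+,x\rangle^2+R\langle\eta^-,x\rangle^2\le\frac1\epsilon\sum_ic_{ij}\big(|\nu_i|+12x_i^2\big).$$
Since $R/(2\epsilon)=32$, it follows that
$$\sum_ic_{ij}\big(|\nu_i|+8x_i^2\big)\ge\tfrac{64}3m_j^2.\tag{11}$$

*Step 2: the time derivative.* By (5), $\partial_tH=\sum_{i,j}c_{ij}A_{ij}$, where
$$A_{ij}:=(\lambda g(x_i)-p_i)(\phi_j-\phi_i)+24g(x_i)\big(x_jg(\phi_j)-x_ig(\phi_i)\big).$$
Let $D_{ij}:=\phi_i(1-\phi_j)+\phi_j(1-\phi_i)$. Then $D_{ij}\ge|\phi_j-\phi_i|$, and
$$D_{ij}=(\phi_j-\phi_i)(1-2\phi_i)+2g(\phi_i)=g(\phi_i)+g(\phi_j)+(\phi_i-\phi_j)^2.$$
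The sign conditions on $\nu_i$ give $\nu_i(\phi_j-\phi_i)=-|\nu_i|D_{ij}$. Substituting
$$\lambda g(x_i)-p_i=\nu_i-\lambda x_i^2-12x_i^2(1-2\phi_i),$$
we find
$$\begin{aligned}A_{ij}&=-(|\nu_i|+12x_i^2)D_{ij}-\lambda x_i^2(\phi_j-\phi_i)+24x_i^3g(\phi_i)+24g(x_i)x_jg(\phi_j)\\&\le-(|\nu_i|+8x_i^2)D_{ij}+\tfrac98x_i^2g(\phi_i)+24x_ix_jg(\phi_j)\\&\le-\tfrac{55}8x_i^2g(\phi_i)+\big(24x_ix_j-|\nu_i|-8x_i^2\big)g(\phi_j).\end{aligned}$$
Now multiply by $c_{ij}$ and sum, using $\sum_jc_{ij}=1$ and (11):
$$\partial_tH\le-\sum_jg(\phi_j)\Big(\tfrac{55}8x_j^2-24x_jm_j+\tfrac{64}3m_j^2\Big).$$
The quadratic form is nonnegative, because $\frac{55}8\cdot\frac{64}3=\frac{440}3>12^2$. Lemma 1 finishes the proof. ∎

### C. Extremal networks

**Proposition 3.** *Fix an integer $r\ge1$ and numbers $\theta,\eta>0$. There exist a rooted network whose nonzero weights all equal $1/r$, an initial condition, and a time $T$, such that no self-appraisal exceeds $\theta$ during $[0,T]$, and*
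$$\max_i\frac{x_i(T)}{p_i(T)}\ge\frac r2(e^{2/r}-1)-\eta,\qquad\min_i\frac{x_i(T)}{p_i(T)}\le\frac r2(1-e^{-2/r})+\eta.$$

The proof is given in the Appendix.

## V. The Convergence Time of the Self-Appraisal Model

In subsections A and B, Assumption 1 holds and $x(0)\in\Omega$. By Lemma 2, the trajectory stays in $\Omega$. The variational equation along it is
$$\dot w=C^\top(I-2X(t))\,w,\qquad X:=\operatorname{diag}(x_1,\dots,x_n).\tag{12}$$
Its coefficient matrix has nonnegative off-diagonal entries and zero column sums. Its transition matrices are therefore column-stochastic.

### A. Lower bounds for the variational equation

**Lemma 4.** *Let $w$ solve (12) and let $\dot q=C^\top q$ on $[t_1,t_2]$, with $w(t_1)=q(t_1)\ge0$. The following hold on this interval.*

1. *If no self-appraisal exceeds $2/5$ on the interval, then $w\ge e^{-10}q$.*
2. *In all cases, $w_S\ge q_S/60$ whenever $x_S\ge2/3$.*

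*Proof.* For item 1, let $\beta(s):=e^{10(s-1)}$. For item 2, let $\beta(s):=\max\{e^{10(s-1)}-e^{-4},0\}$, so that $\beta(2/3)>1/60$. Both functions are convex, nondecreasing and at most $1$ on $[0,1]$. It suffices to show that
$$H(t,S):=\beta(x_S)q_S-w_S$$
remains nonpositive, as it is at time $t_1$.

Let $S$ be a maximizer with $H(t,S)>0$, and set $s:=x_S$. Since $w\ge0$, we have $\beta(s)>0$, so $\beta$ is smooth near $s$. Moreover, $x_i\le2/5$ for every $i\notin S$. This is the hypothesis in item 1, and it follows from $s>3/5$ in item 2. We have $\partial_tH=(C^\top J)_S$, where
$$J_i:=\beta'(s)q_S\,g(x_i)+\beta(s)q_i-(1-2x_i)w_i.$$

If $i\in S$, comparison with $S-\{i\}$ gives
$$w_i\le\big(\beta(s)-\beta(s-x_i)\big)q_S+\beta(s-x_i)q_i\le\beta'(s)x_iq_S+\beta(s)q_i.$$
Since $0\le1-2x_i\le1-x_i$, we get $J_i\ge0$.

If $i\notin S$, put $u:=x_i$. Comparison with $S\cup\{i\}$ gives
$$\begin{aligned}w_i&\ge\big(\beta(s+u)-\beta(s)\big)q_S+\beta(s+u)q_i\\&\ge u(1+5u)\beta'(s)q_S+(1+10u)\beta(s)q_i.\end{aligned}$$
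Here we used $\beta(s+u)-\beta(s)=\beta'(s)(e^{10u}-1)/10$ and $\beta'(s)\ge10\beta(s)$. For $0\le u\le2/5$,
$$(1-2u)(1+5u)\ge1-u,\qquad(1-2u)(1+10u)\ge1.$$
Hence $J_i\le0$. The result follows from (6) and Lemma 1. ∎

Item 1 does not cover an agent whose self-appraisal is close to $1/2$, where the rate $1-2x_i$ degenerates. The next lemma shows that such an agent collects a fixed fraction of $w$ from a set to which item 2 applies.

**Lemma 5.** *Suppose that $x_h(t)>2/5$ for some $h\in V$ and $t\ge3$. Let $S:=\{h\}\cup\{j\mid c_{jh}>1/6\}$. There is a time $t'\in[t-2,t]$ such that $x_S(t')\ge2/3$, and every nonnegative solution of (12) satisfies*
$$w_h(t'+1)\ge\frac{w_S(t')}{240e}.$$

*Proof.* Let $[t_1,t]$ be the longest subinterval of $[t-2,t]$ ending at $t$ on which $x_h\ge2/5$. Either $x_h(t_1)=2/5$, or $t_1=t-2$ and $x_h(t_1)\le1/2$. In both cases, the mean value theorem gives a $t'\in[t_1,t]$ with $\dot x_h(t')>-1/20$. At this time,
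$$\dot x_h\le-g(x_h)+\tfrac12(x_S-x_h)+\tfrac16(1-x_S)\le-\tfrac6{25}-\tfrac15+\tfrac16+\tfrac13x_S.$$
If $x_S\le2/3$, the right-hand side is at most $-23/450<-1/20$. Hence $x_S(t')>2/3$.

We next show that no other agent is close to $1/2$. For $j\ne h$, let $\sigma:=x_h+x_j$. Since $g(u)\ge u/2$ on $[0,1/2]$, at all times we have
$$\dot\sigma\le-\tfrac12\big(g(x_h)+g(x_j)\big)+1-\sigma\le1-\tfrac54\sigma.$$
As $t'\ge1$, this gives $\sigma(t')\le\frac45+\frac15e^{-5/4}<0.86$. Thus $1-2x_j(t')\ge0.08$. By (7), $\frac d{dt}(1-2x_j)\ge-(1-2x_j)$, so $1-2x_j\ge0.08/e>1/40$ on $[t',t'+1]$.

On this interval, therefore,
$$\dot w_j\ge-w_j\quad\forall j\in V,\qquad\dot w_h\ge-w_h+\tfrac1{240}\,w_{S-\{h\}}.$$
Integration yields $w_h(t'+1)\ge e^{-1}\big(w_h(t')+\frac1{240}w_{S-\{h\}}(t')\big)$. ∎

### B. Contraction over $\Omega$

**Proposition 4.** *Let $\kappa:=10^{-6}$. Under Assumption 1, any two solutions $x,y$ of (2) starting in $\Omega$ satisfy*
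$$\|x(13\tau)-y(13\tau)\|_1\le(1-\kappa)\|x(0)-y(0)\|_1.$$

*Proof.* Fix a trajectory in $\Omega$, and let $w,w'$ be the solutions of (12) starting at $e_k,e_l$. We claim that their overlap is at least $\kappa$ at some time not later than $4\tau+3$.

*Case I.* No self-appraisal exceeds $2/5$ on $[3\tau+2,4\tau+2]$. Apply item 1 of Lemma 4 to $w$ and $w'$ on this interval. The two corresponding linear solutions have overlap at least $1/2$ at its end. So $w$ and $w'$ have overlap at least $e^{-10}/2>\kappa$.

*Case II.* We have $x_h(t)>2/5$ for some $h$ and some $t$ in that interval. Take $S$ and $t'\ge3\tau$ from Lemma 5, and let $q(t):=e^{tC^\top}e_k$. By (9),
$$q_S(t')\ge p_S(t')-\delta(3\tau)\ge\tfrac14-\tfrac18=\tfrac18.$$
Item 2 of Lemma 4, applied from time $0$, gives $w_S(t')\ge1/480$. By Lemma 5,
$$w_h(t'+1)\ge\frac1{480\cdot240e}>\kappa.$$
The same bound holds for $w'_h(t'+1)$, which proves the claim.

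Overlaps do not decrease under column-stochastic matrices, and $4\tau+3\le13\tau$. Hence the Jacobian of the time-$13\tau$ map of (2) satisfies (1) at every point of $\Omega$. Since $\Omega$ is convex, integrating along the segment from $x(0)$ to $y(0)$ gives the result. ∎

Iterating Proposition 4 with one solution equal to $x^*$, we obtain, for every solution $y$ starting in $\Omega$,
$$\|y(t)-x^*\|_1\le3e^{-\kappa t/(13\tau)}.\tag{13}$$

### C. Proof of Theorem 1

Part 1 is Corollary 1. Part 2 follows from Proposition 2 when $\epsilon\le3/64$. For larger $\epsilon$, inequality (4) gives $0\le p_i\le4x_i$, so $|x_i-p_i|\le3x_i\le64\epsilon x_i$.

The first statement of part 3 is Proposition 3 with $r=1$. For the second, take $\epsilon=1/r$ with $r\ge2$. Since $2\epsilon/(1-e^{-2\epsilon})>1+\epsilon$, Proposition 3 provides an example that satisfies the hypotheses of part 2 and has $p_i-x_i>\epsilon x_i$ for some agent and time. It remains to prove part 4.

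*Upper bound.* Let $\xi:=\max\{\max_ix_i-1/2,\,0\}$. By Lemma 2, only an agent who starts above $1/2$ can be above $1/2$, and $\xi$ stays at zero once it gets there. While $\xi>0$, inequality (7) gives $\dot\xi\le-\xi(\frac12-\xi)$. Thus $\xi/(\frac12-\xi)$ decays at least as fast as $e^{-t/2}$. By the definition of $t_0$,
$$\xi(t_0+u)\le\tfrac14e^{-u/2},\qquad\forall u\ge0.$$

Fix $u\ge0$. At time $t_1:=t_0+u/2$, transfer the excess $\xi(t_1)$ from the largest agent to any other agent. This produces a point of $\Omega$ at distance $2\xi(t_1)\le\frac12e^{-u/4}$ from $x(t_1)$. Let $y$ be the solution of (2) starting from that point at time $t_1$. The difference $d:=x-y$ satisfies
$$\dot d=C^\top\operatorname{diag}(a)\,d,\qquad a_i:=1-x_i-y_i.\tag{14}$$
Since $a_i\ge-\xi$, the one-norm matrix measure of the coefficient matrix is $\max_i(|a_i|-a_i)\le2\xi$. As $\int_{t_0}^\infty2\xi\,dt\le1$, the norm $\|d\|_1$ grows by a factor of at most $e$. Together with (13), this gives
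$$\|x(t_0+u)-x^*\|_1\le\tfrac e2e^{-u/4}+3e^{-\kappa u/(26\tau)}\le5e^{-\kappa u/(26\tau)}.$$
So we may take $\gamma=\kappa/26$.

*Lower bound.* Suppose that, at some time $t$, every solution starting in $\Omega$ is within $1/4$ of $x^*$. Any two such solutions are then within $1/2$ of each other. We show that $\tau\le28t$.

Assumption 1 forces $n\ge3$, and the points $(e_1+e_2)/2$ and $(e_1+e_3)/2$ of $\Omega$ are at distance $1$. Equation (14) holds for any two solutions, with $|a_i|\le1$, so distances shrink no faster than $e^{-2t}$. Hence $t>1/3$.

Every solution of $\dot q=C^\top q$ in the simplex satisfies $\dot q_i\le-q_i+\frac12(1-q_i)$, so $q_i(1)\le\frac13+\frac23e^{-3/2}<\frac12$. Thus $e^{C^\top}e_k\in\Omega$ for every $k$. Let $x^k$ be the solution of (2) starting at this point. By (4),
$$e^{(t+1)C^\top}e_k\ge e^{-2}x^k(t).$$
Any two of the vectors $x^k(t)$ have overlap at least $3/4$. It follows that $\delta(t+1)\le1-\frac34e^{-2}<0.9$. Since $0.9^7<1/2$, we conclude that $\tau\le7(t+1)\le28t$. ∎

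## VI. Conclusions

When weights and initial self-appraisals are at most $1/2$, each self-appraisal stays within an absolute factor of the agent's DeGroot influence, however small that influence is. On rooted digraphs with such weights, the two processes also converge on the same time scale. Every upper or lower bound for the mixing time of the linear chain therefore gives a corresponding bound for the self-appraisal model.

We have not optimized the constants $64$ and $\gamma$. The constants $K_\pm(\theta)$ are shown to be sharp only in the limit $\theta\to0$, and the best constants in (4) remain to be found. It is also open whether the convergence time remains comparable to $\tau$ when the weights are bounded by a fixed number strictly between $1/2$ and $1$.

## Appendix

*Proof of Proposition 3.* Let $M\ge\max\{2,1/\theta\}$ be a large integer, and let $T:=M^4$. Constants in $O(\cdot)$ depend only on $r$.

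*The network.* Take $N$ layers of $r$ agents each, with $N\ge M+2$ to be chosen. Every agent in layer $k<N$ gives weight $1/r$ to each agent in layer $k+1$. Every agent in layer $N$ gives weight $1/r$ to each agent in layer $N-1$. This network is rooted. Let $x(0)$ be uniform on the first $M$ layers. Then $p(T)$ has positive entries.

By symmetry, the agents in layer $k$ have a common self-appraisal $a_k$ and a common influence $b_k$. For $1\le k\le N-2$,
$$\dot a_k=g(a_{k-1})-g(a_k),\qquad\dot b_k=b_{k-1}-b_k,\qquad a_0=b_0=0.$$
All layer indices below are at most $N-2$. Since $g$ is increasing on $[0,1/M]$, induction on $k$ gives $a_k\le1/M$.

Let $\mu_k$ be the total self-appraisal beyond layer $k$. Then $\dot\mu_k=rg(a_k)\le\mu_{k-1}$, and $\mu_k(0)=0$ for $k\ge M$. Hence $\mu_{M+l}(t)\le t^{l+1}/(l+1)!$. Choose $N$ so large that $\mu_{N-2}\le1/M$ on $[0,T]$. No self-appraisal then exceeds $1/M$ on this interval.

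*Decay.* The linear recursion is solved by convolution with the Poisson probabilities. By Fourier inversion and the inequality $1-\cos\omega\ge2\omega^2/\pi^2$ on $[-\pi,\pi]$, these satisfy
$$\max_l\frac{e^{-t}t^l}{l!}\le\frac1{2\pi}\int_{-\pi}^\pi e^{-t(1-\cos\omega)}\,d\omega\le t^{-1/2}.\tag{15}$$
Thus $b_k\le t^{-1/2}$, and Corollary 1 gives $a_k\le e^2t^{-1/2}$ on $(0,T]$. Consequently,
$$\int_0^T\max_ka_k^3\,dt\le\int_0^\infty\min\{M^{-3},e^6t^{-3/2}\}\,dt=\frac{3e^4}M.\tag{16}$$

*The Cole-Hopf transformation.* Define
$$F_k:=\sum_{l\le k}a_l,\qquad U_k:=\frac{e^{2F_k}-1}{e^{2/r}-1},\qquad G_k:=r\sum_{l\le k}b_l.$$
We have $\dot F_k=-g(a_k)$ and $\dot G_k=G_{k-1}-G_k$. A direct computation gives
$$\dot U_k-(U_{k-1}-U_k)=\frac{e^{2F_k}}{e^{2/r}-1}\big(1-e^{-2a_k}-2a_k+2a_k^2\big)=O(a_k^3).$$
At time $0$, the difference $U_k-G_k$ is at most $1$ in absolute value, and it vanishes unless $1\le k<M$. Variation of constants, with (15) and (16), yields
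$$\max_k|U_k(T)-G_k(T)|\le MT^{-1/2}+O(1/M)=O(1/M).\tag{17}$$

*The ratios.* Fix $s\in(0,1)$. The numbers $rF_k(T)$ increase from $0$ to at least $1-1/M$, in steps of at most $r/M$. We can therefore choose $k=k(M)$ with $rF_k(T)\to s$ as $M\to\infty$. Let $S$ consist of the first $k$ layers. By (17),
$$x_S(T)\to s,\qquad p_S(T)\to\chi(s):=\frac{e^{2s/r}-1}{e^{2/r}-1}.$$
At time $T$, we thus have
$$\max_i\frac{x_i}{p_i}\ge\frac{x_S}{p_S}\to\frac s{\chi(s)},\qquad\min_i\frac{x_i}{p_i}\le\frac{1-x_S}{1-p_S}\to\frac{1-s}{1-\chi(s)}.$$
The first limit tends to $\frac r2(e^{2/r}-1)$ as $s\to0$, and the second tends to $\frac r2(1-e^{-2/r})$ as $s\to1$. The network does not depend on $s$, so both required inequalities hold for all sufficiently large $M$. ∎
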